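# Top-$k$ Selection with One AND Gate per Input Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting the $k$ smallest of $n$ numbers is a main cost of secure nearest neighbor search, and in a garbled circuit this cost is measured in AND gates. On $b$-bit numbers in random order, the SANNS circuit of Chen et al. uses $2bn+O(bk^2/\delta)$ AND gates to find an expected $1-\delta$ fraction of the answer. It uses $2bn+O(bk^3/\delta)$ to find the whole answer with probability $1-\delta$.

In the same model, we construct a circuit with $(1+o(1))bn$ AND gates that returns the exact, sorted answer except with negligible probability. It applies whenever $k=o(n/\log n)$ and $b\ge(\log\log n)^C$ for an absolute constant $C$, and it extends to the median. We also prove a matching lower bound of $(1-o(1))bn$ for arbitrary randomized circuits. To our knowledge, no leading constant below $2$ was known even for the minimum.

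## 1 Introduction

In the *top-$k$ selection problem* we are given $b$-bit integers $x_1,\dots,x_n$, possibly with ties. Write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted list. The task is to compute
$$\mathrm{MIN}_n^k=(x_{(1)},\dots,x_{(k)}).$$
We also consider $\mathrm{SEL}_n^{r,k}=(x_{(r+1)},\dots,x_{(r+k)})$ for $0\le r\le n-k$, which includes the median. If the numbers carry IDs, we append the IDs as low-order bits and count them in $b$.

Chen et al. [5] built their nearest neighbor system SANNS around a circuit for this problem. It shuffles the inputs, takes the minimum in each of $l$ bins, and selects among these minima. Their Theorem 1 gives expected recall $1-\delta$ with $l=k/\delta$, where *recall* is the fraction of the true answer that is returned. Their Theorem 2 gives the exact answer with probability $1-\delta$ with $l=k^2/\delta$.

With standard components [10], discarding one input takes $b$ AND gates to compare it and another $b$ to forward the winner. We show that the same $b$ gates can do both jobs, and that asymptotically no further saving is possible.

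**Cost model.** Circuits consist of constants and fan-in-two AND and XOR gates. *Size* counts all gates. Our main measure, as in [5], is the number of AND gates, since XOR gates can be garbled for free [11]. Also as in [5], the input list is arbitrary, and the only randomness in our construction is a uniform shuffle of that list. Logarithms are binary.

### 1.1 Specific Contributions

Let $k=o(n/\log n)$ and $b\ge(\log\log n)^C$. The second condition holds automatically for large $n$ if the inputs carry distinct IDs.

- We compute $\mathrm{MIN}_n^k$ with $(1+o(1))bn$ AND gates, size $O(bn)$, depth $O(b+\log n)$ and error probability $n^{-\log n}$ (Theorem 1 and Corollary 1).
- We obtain the same bounds for any $k$ consecutive ranks (Theorem 2).
- We prove that every randomized circuit with error $o(1)$ needs $(1-o(1))bn$ AND gates (Theorem 3).
- For fixed $\delta$ and $\log k=o(b)$, we find the optimal leading constant for each guarantee of [5]. It is $1-\delta$ for their Theorem 1 and $(1-\delta)^{1/k}$ for their Theorem 2 (Theorem 4).

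| Circuit | Guarantee | AND gates |
|---|---|---|
| [5], Theorem 1 | expected recall $1-\delta$ | $2bn+O(bk^2/\delta)$ |
| [5], Theorem 2 | error probability $\delta$ | $2bn+O(bk^3/\delta)$ |
| [3] | no error, unsorted output | $O(bn)$, constant unspecified |
| This work | error probability $n^{-\log n}$ | $(1+o(1))bn$, optimal |

### 1.2 Related Work

**Comparator circuits.** Kolesnikov, Sadeghi and Schneider [10] gave the standard minimum circuit, with about $2bn$ AND gates. Work on private search after SANNS [6, 18] also selects by comparing whole numbers. Comparator networks cannot have linear size for all $k$. In the worst case they need $(n-k)\lceil\log(k+1)\rceil$ comparators [2]. For random order, Leighton, Ma and Suel [16] proved bounds tight up to constant factors, including $\Theta(n\log\log n)$ for $k=n/2$.

**General Boolean circuits.** Asharov, Lin and Shi [3, Corollary 1.3] select the $k$ smallest inputs, unsorted, in size $O(bn)\cdot\max\{1,(\log^*n-\log^*b)^{2+\epsilon}\}$. Their circuit works for every $k$ and every input order. The underlying compaction circuits were improved in [12, 19]. These constructions route each word through many switches and do not address the leading constant.

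**Techniques we borrow.** Sampled pivots come from Floyd and Rivest [7], and random delays from Leighton, Maggs and Rao [17]. Scanning from the top bit while flagging the surviving candidates appears in the auction circuits of Kurosawa and Ogata [13]. Our decoder implements majority decoding on expanders [9, 21, 24], cascaded as in Spielman's codes [22]. Our lower bound is an average-case form of the substitution method [20].

### 1.3 Application to Secure Computation

Garbling our circuit gives a semi-honest protocol for exact top-$k$ selection. Except with negligible probability the output does not depend on the shuffle. The shuffle may therefore be public, provided it is independent of the inputs. In particular, the circuit applies to secret-shared data, for which [5] falls back on $\Theta(nk)$ comparators.

Our bounds concern selection alone and exclude conversion from arithmetic shares. They are asymptotic, and we claim no speed-up at the word lengths used in [5].

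## 2 Preliminaries

We process the inputs in groups of $N$ and cut the numbers into blocks of $L$ bits. The notation $\tilde O$ hides a fixed power of $\log N$. A circuit is *shallow* if its depth is $\tilde O(\log 2L)$.

### 2.1 Sorting and Lookup

The AKS network [1] sorts $q$ words of $b$ bits in size $O(bq\log q)$. Tree comparators give depth $O(\log q\log 2b)$. Comparators that work serially from the top bit give depth $O(b+\log q)$, because bit $j$ of layer $i$ is then available at depth $O(i+j)$.

A *lookup* gives each query the table value stored under its key, or zero if the key is absent. Table entries with equal keys must agree. To implement it, sort the queries together with the table, copy values forward by a parallel prefix computation [14], and sort back. For $q\le N^{O(1)}$ records of $\tilde O(L)$ bits, sorting and lookup are shallow and have size $\tilde O(qL)$. For records of $\tilde O(1)$ bits the size is $\tilde O(q)$.

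### 2.2 Sparse Vectors

A vector $g\in(\mathbb F_2^L)^N$ is *$s$-sparse* if at most $s$ of its words are nonzero. A list of pairs $(p,z)$ *represents* $g$ if each $g_p$ is the XOR of the words paired with $p$. Concatenating lists thus adds vectors.

The *reduced list* of an $s$-sparse vector consists of the pairs $(p,g_p)$ with $g_p\ne0$, padded with dummies to length $s$. A list of length $q$ representing such a vector can be reduced by a shallow circuit of size $\tilde O((q+s)L)$: sort by position, sum each run, and sort the nonzero sums to the front.

### 2.3 Expanders

A simple bipartite graph of left degree $d$ is a *$u$-expander* if every set $Z$ of at most $u$ left vertices has at least $\frac{15}{16}d|Z|$ neighbors. For $1\le u\le N/2$, the probabilistic method gives a $u$-expander with $N$ left vertices, degree $O(\log(N/u))$ and $O(u\log(N/u))$ right vertices [4, Proposition 6].

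## 3 Selection Circuits

A small sample provides a pivot $t\ge x_{(k)}$ with few inputs below it. The difficulty is to identify and extract those inputs while multiplying each input bit only once.

We scan each $x\oplus t$ block by block from the top, multiplying by a flag that is switched off once $x>t$ is known. If $x<t$, the products spell out $x\oplus t$. If $x>t$, exactly one product is nonzero, and that block decides the comparison. The products are therefore sparse overall. We can compress them with XOR gates and do the remaining work on the compressed data.

However, the flags must be updated after every block, and all inputs might first differ from $t$ in the same block. We therefore start the scans at staggered times. The shuffle then makes the products sparse at every step.

Fix an error bound $0<\delta\le1/2$, put $\lambda=\lceil\log(n/\delta)\rceil$, and let the number of blocks be an integer $R$ with
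$$200\le R\le\min\{\sqrt b,\ n/k,\ n^{1/3}/\lambda\}.\tag{1}$$
The other parameters are as follows.

| Parameter | Description |
|---|---|
| $L=\lceil b/R\rceil$ | bits per block |
| $D=\min\{\lfloor n/k\rfloor,R\lambda\}$ | $O(n/D)$ inputs pass the filter |
| $G=D^2\lambda$ | size of a batch, and of the sample |
| $N=RG$ | size of a group |
| $s=100G$ | sparsity allowed in one step |
| $s'=100N/D$ | outputs per group |

By (1), we have $R\le L$, $RL\le2b$, $R\le D\le n/k$, $N\le(R\lambda)^3\le n$ and $100\lambda\le s'\le s\le N/2$.

### 3.1 Sparse Recovery

We need a decoder that never expands its input back to $NL$ bits.

**Lemma 1.** *Let $N\ge4$ and $1\le s\le N/2$. There is a matrix $H$ over $\mathbb F_2$ with $N$ columns and $\tilde O(s)$ rows such that, for every $L$:*

*(a) a shallow circuit of $O(NL)$ XOR gates computes $g\mapsto Hg$ on $(\mathbb F_2^L)^N$;*

*(b) a shallow circuit of size $\tilde O(sL+N)$ maps $Hg$ to the reduced list of $g$, for every $s$-sparse $g$.*

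The proof is in Appendix A.

### 3.2 Filtering with Staggered Blocks

Pad each number with zeros to $RL$ bits, and write $x[1],\dots,x[R]$ for its blocks, most significant first. Let $\mathrm{dev}_t(x)$ be the first $j$ with $x[j]\ne t[j]$, or $\infty$ if $x=t$.

Split the $N$ positions of a group into $R$ batches of size $G$, numbered from $0$ to $R-1$. The *delay* $\ell(p)$ of position $p$ is its batch number. In an incomplete group, empty positions contribute zero at every step and are never output.

> **Algorithm 1: Filter** (one group, pivot $t$)
>
> 1. Give every position the status "$=$".
> 2. For $\tau=1,\dots,2R-1$, writing $j=\tau-\ell(p)$:
>    - (a) Set $g_p=[\text{status of }p\text{ is not }{>}]\cdot(x_p[j]\oplus t[j])$ if $1\le j\le R$, and $g_p=0$ otherwise.
>    - (b) Compute $Hg$ and recover the reduced list of $g$.
>    - (c) For each listed pair $(p,z)$, store $z$ under the key $(p,j)$ and compare $z\oplus t[j]$ with $t[j]$. If $p$ has status "$=$", replace its status by the outcome.
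> 3. Collect the positions with status "$<$" into $s'$ slots, padded with dummies.
> 4. For each slot $p$ and each $j$, look up $(p,j)$ and XOR the result with $t[j]$. Output the resulting $s'$ numbers.

Call a group *good for $t$* if the following hold.

- **(G1)** For every $\tau$, at most $s$ positions satisfy $x_p<t$ or $\mathrm{dev}_t(x_p)=\tau-\ell(p)$.
- **(G2)** At most $s'$ positions satisfy $x_p<t$.

**Lemma 2.** *On a good group, Algorithm 1 outputs all numbers of the group below $t$, padded with copies of $t$. It uses $b$ AND gates per nonempty position, $O(bN)$ XOR gates, and $\tilde O(bN/R)$ further gates. Its depth is $\tilde O(R\log b)$.*

### 3.3 Putting It All Together

> **Algorithm 2: Top-$k$ selection** (shuffled inputs)
>
> 1. Sort a copy of the first $G$ inputs, and let $t$ be the $(2G/D)$-th smallest.
> 2. Split all $n$ inputs into $\lceil n/N\rceil$ groups and run Algorithm 1 on each.
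> 3. Sort the $Q=s'\lceil n/N\rceil$ resulting numbers and output the first $k$.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds under (1). On every list presented in uniformly random order, Algorithm 2 outputs $\mathrm{MIN}_n^k$ with probability at least $1-\delta$. Its circuit consists of $bn$ AND gates, $O(bn)$ XOR gates, and*
$$O\!\left(\frac{bn\log^c(R\lambda)}{R}+bk\log 2k\right)\tag{2}$$
*further gates. Its depth is $O(R\log^c(R\lambda)\log b+b+\log n)$.*

The second term of (2) pays for sorting the answer. If unsorted output suffices, using the circuit of [3] in the last step removes this term, at the expense of the depth bound.

Two pivots let us handle arbitrary ranks.

**Theorem 2.** *For every $r$, there is a circuit for $\mathrm{SEL}_n^{r,k}$ with the guarantees of Theorem 1, except that the denominator in (2) is $R^{1/6}$.*

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $n\to\infty$, $b\ge(\log\log n)^C$ and $k=o(n/\log n)$. Then $\mathrm{MIN}_n^k$ and every $\mathrm{SEL}_n^{r,k}$ have circuits with $(1+o(1))bn$ AND gates, size $O(bn)$ and depth $O(b+\log n)$. On every list in random order, they err with probability at most $n^{-\log n}$.*

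Appendix B proves Lemma 2 and these three statements.

## 4 Lower Bounds

A *randomized circuit with $M$ AND gates* is any distribution over circuits that each have at most $M$ AND gates. Depth and XOR gates are unrestricted. A fixed circuit preceded by a shuffle is a special case.

**Theorem 3.** *Let $b\ge3$. If a randomized circuit with $M$ AND gates computes $\mathrm{SEL}_n^{r,k}$ with probability at least $1-\delta$ on every input, then*
$$M\ge(b-2)(n-k)-\delta bn.$$

Thus the AND count in Corollary 1 is optimal up to a factor $1+o(1)$. For constant $\delta$, the best one can do is to ignore some inputs and solve the rest exactly.

**Theorem 4.** *Fix $0<\delta<1$. Let $n,b,k$ be as in Corollary 1, with $\log k=o(b)$. The least number of AND gates in a randomized circuit for $\mathrm{MIN}_n^k$ is*

*(a) $(1-\delta+o(1))\,bn$, if on every input the $k$ outputs must have expected multiset intersection at least $(1-\delta)k$ with the true answer;*

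*(b) $((1-\delta)^{1/k}+o(1))\,bn$, if on every input the answer must be exact with probability at least $1-\delta$.*

Both theorems are proved in Appendix C.

## 5 Conclusions and Future Directions

In the range of Corollary 1, randomized selection costs asymptotically one AND gate per input bit, whether one asks for the minimum, the top $k$ or the median. Three questions remain.

- Can the constant $1$ be reached without randomness?
- What is the right constant for unsorted output when $k=\Theta(n)$?
- Can a simpler decoder make the saving visible at practical word lengths?

## A Proofs for Sparse Recovery

*Proof of Lemma 1.* First consider a single $2\sigma$-expander with at most $N$ left vertices, $O(N)$ right vertices and degree $d=O(\log N)$. Let $A$ be its adjacency matrix, and let $e$ be $\sigma$-sparse with support $X$. We show how to recover $e$ from a list for $Ae$.

**One round.** Let $f_p$ be the word that $Ae$ takes on more than half of the neighbors of $p$, or zero if there is no such word. Call $p$ *bad* if at least $d/2$ of its neighbors are adjacent to $X\setminus\{p\}$. If $p$ is not bad, then $f_p=e_p$.

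Let $Y$ be any set of at most $|X|$ bad vertices, and put $Z=X\cup Y$. By expansion, at most $d|Z|/8$ edges leaving $Z$ share their right endpoint with another edge leaving $Z$. Each vertex of $Y$ has at least $d/2$ such edges. Hence $|Y|\le|Z|/4\le|X|/2$.

Since $Y$ was arbitrary, and no vertex is bad when $X$ is empty, there are at most $|X|/2$ bad vertices. So $f$ is $2\sigma$-sparse, and $e\oplus f$ has at most $|X|/2$ nonzero words. We repeat with $e\oplus f$ in place of $e$. After $\lfloor\log\sigma\rfloor+1$ rounds the residual vanishes, and $e$ is the sum of the vectors $f$.

**Implementation.** A round starts from the reduced list of $Ae$, which has length $\sigma d$.

1. Sort the list by word. Using a prefix count, give each distinct word an $O(\log N)$-bit *name*, with name $0$ reserved for the zero word.
2. By a lookup, write the names at all right vertices. Each left vertex computes the majority name of its neighbors, or $0$ if there is none.
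3. Sort the left vertices to extract the at most $2\sigma$ with nonzero names. Each carries the hard-wired addresses of its neighbors.
4. Look up the words belonging to these names. This gives a list for $f$ and a list of length $2\sigma d$ for $Af$. Concatenate the latter with the list for $Ae$, and reduce.

Steps 1 and 4 have size $\tilde O(\sigma L)$. Steps 2 and 3 handle only names and addresses, and have size $\tilde O(N)$. All rounds together, followed by reducing the sum of the $f$'s, form a shallow circuit of size $\tilde O(\sigma L+N)$.

**The matrix $H$.** We use a cascade to keep the XOR count linear. By Section 2.3 there are constants $0<\alpha\le1/2$ and $d_0$ with the following property. Whenever $\lfloor\alpha m\rfloor\ge2$, there is an $\lfloor\alpha m\rfloor$-expander with $m$ left vertices, at most $m/2$ right vertices and degree at most $d_0$.

Start with length $N_0=N$ and sparsity $s_0=s$. While $N_i>N/\log N$ and $2s_i\le\lfloor\alpha N_i\rfloor$, apply such an expander. The image has length $N_{i+1}\le N_i/2$ and sparsity at most $s_{i+1}=d_0s_i$. The process stops at some $J\le\log\log N+1$, so $s_J=\tilde O(s)$. Up to this point it uses $O(NL)$ XOR gates.

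If $2s_J>\lfloor\alpha N_J\rfloor$, the length is already $\tilde O(s)$. Otherwise $N_J\le N/\log N$, and we apply one last $2s_J$-expander from Section 2.3. It has $\tilde O(s)$ right vertices and uses $O(N_JL\log N)=O(NL)$ XOR gates.

Let $H$ be the composition of these maps. This proves (a). For (b), regard $Hg$ as a list and undo the $O(\log\log N)$ expanders in reverse order with the decoder above. ∎

## B Proofs for Selection

### B.1 The Filter

*Proof of Lemma 2.* We claim that the status of $p$ is always the result of comparing the scanned prefix of $x_p$ with the corresponding prefix of $t$. Suppose this holds before step $\tau$.

If $g_p\ne0$, there are two cases. Either the status is "$<$", so $x_p<t$, or it is "$=$" and $\mathrm{dev}_t(x_p)=\tau-\ell(p)$. By (G1), $g$ is $s$-sparse and is recovered correctly. For a listed position, $z\oplus t[j]=x_p[j]$, so its update is correct. An unlisted position that scans a block with status "$=$" has $x_p[j]=t[j]$ and needs no update. This proves the claim.

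By (G2), all positions with $x_p<t$ fit into the slots. Their flags are never switched off, so every nonzero block of $x_p\oplus t$ has been stored. Step 4 therefore reconstructs $x_p$. A dummy slot finds only zeros and yields $t$.

Over all $\tau$, step 2(a) uses one AND gate per input bit, and padding bits need none. Forming $g$ and $Hg$ takes $O(RNL)=O(bN)$ XOR gates in total.

In a single step, decoding has size $\tilde O(sL+N)$. Looking up $j$ and $t[j]$ for the listed positions and comparing has size $\tilde O((s+R)L+N)$. Returning the outcomes to the $N$ positions has size $\tilde O(N)$. Steps 3 and 4 have size $\tilde O(N+RsL)$. As $R\le s$ and $R^2\le b$, the total is
$$\tilde O(RsL+RN)=\tilde O(bN/R).$$
The circuit consists of $O(R)$ shallow stages, which gives the depth bound. ∎

### B.2 Two Estimates for the Shuffle

Assign ranks $1,\dots,n$ to the inputs before shuffling, breaking ties arbitrarily.

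**Lemma 3.** *(a) Let $1\le\kappa\le G$ be an integer. Except with probability $2e^{-2\lambda}$, the $\kappa$-th smallest rank $\rho$ among the first $G$ positions satisfies*
$$\kappa n/G-n/D<\rho<\kappa n/G+n/D+1.$$

*(b) Fix a set $A_p$ of inputs for each position $p$, with $\sum_p|A_p|\le\mu n$. Say that $p$ is hit if it receives an input from $A_p$. For an integer $m$ with $11\mu\le m\le n/2$, the probability of at least $m$ hits is at most $2^{-m}$.*

*Proof.* (a) The number of sampled ranks that are at most $a$ has mean $aG/n$. By Hoeffding's inequality for sampling without replacement [8], it deviates by at least $G/D$ in a given direction with probability at most $e^{-2G/D^2}=e^{-2\lambda}$. Apply this with $a=\lfloor\kappa n/G-n/D\rfloor$ and with $a=\lceil\kappa n/G+n/D\rceil$. If $a\notin[1,n]$, the corresponding bound is trivial.

(b) Any $m$ specified positions are all hit with probability at most the product of their values $|A_p|/(n-m)\le2|A_p|/n$. Summing over the sets of $m$ positions gives at most $(2\mu)^m/m!\le(2e\mu/m)^m\le2^{-m}$. ∎

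### B.3 Top-$k$ Selection

*Proof of Theorem 1.* Apply Lemma 3(a) with $\kappa=2G/D$. Except with probability $2e^{-2\lambda}$, the pivot has rank greater than $n/D\ge k$, and fewer than $3n/D$ inputs lie below it.

The pivot depends on the shuffle, so we take a union bound over its possible values. Fix an input value $t$ with fewer than $3n/D$ inputs below it, and fix a group and a step $\tau$. For $p$ in the group, let $A_p$ consist of the inputs $x$ with $x<t$ or $\mathrm{dev}_t(x)=\tau-\ell(p)$. A given input satisfies the second condition in at most one batch. Hence
$$\sum_p|A_p|\le 3nN/D+nG\le4Gn.$$
By Lemma 3(b), (G1) fails at this step with probability at most $2^{-s}$. The same lemma with $\mu=3N/D$ shows that (G2) fails with probability at most $2^{-s'}$.

There are at most $n$ values of $t$, and at most $2R\lceil n/N\rceil\le n$ conditions for each. The total failure probability is at most $2e^{-2\lambda}+n^22^{-100\lambda}\le\delta$.

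If nothing fails, the filters return all inputs below $t$, padded with copies of $t$ to length $Q\ge100n/D\ge k$. Since $t\ge x_{(k)}$, the $k$ smallest of these numbers are $x_{(1)},\dots,x_{(k)}$.

There are at most $2n/N$ groups. By Lemma 2, the filters use $bn$ AND gates, $O(bn)$ XOR gates and $\tilde O(bn/R)$ further gates. Sorting the sample takes $\tilde O(bG)=\tilde O(bn/R)$ gates.

The last sort takes $O(bQ\log Q)$ gates, where $Q\le200n/D$. If $D=\lfloor n/k\rfloor$, this is $O(bk\log2k)$. If $D=R\lambda$, it is $O(bn/R)$, because $\lambda\ge\log n$. Since $\log N=O(\log(R\lambda))$, we obtain (2). The filters run in parallel, and both sorts have depth $O(b+\log n)$. ∎

### B.4 Arbitrary Ranks

*Proof of Theorem 2.* We modify each stage of Algorithm 2.

**Pivots.** Let $t$ and $t'$ be the $\kappa$-th and $\kappa'$-th smallest sample elements, where
$$\kappa=\lfloor Gr/n\rfloor-G/D,\qquad \kappa'=\lceil G(r+k)/n\rceil+G/D.$$
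If $\kappa<1$, use $t=0$ and assign it rank $0$. If $\kappa'>G$, use $t'=2^b-1$ and assign it rank $n+1$. By Lemma 3(a), except with probability $4e^{-2\lambda}$, the ranks $\rho,\rho'$ of the pivots satisfy
$$r-3n/D<\rho\le r,\qquad r+k<\rho'<r+k+3n/D+1.$$
These bounds also hold in the two boundary cases, where $r<2n/D$ and $r+k>n-n/D$ respectively. Thus $t\le x_{(r+1)}$ and $x_{(r+k)}\le t'$. Moreover, at most $7n/D$ inputs are *inner*, meaning strictly between $t$ and $t'$.

**Filter.** Each position keeps a pair of statuses, against $t$ and against $t'$. Put $a_p=0$ if the pair is $(<,<)$ or $(>,>)$, and $a_p=1$ otherwise. Put $e_p=1$ if the pair is $(>,=)$, and $e_p=0$ otherwise. The *reference* of $p$ is $t'$ if $e_p=1$, and $t$ otherwise. In step 2(a), use
$$g_p=a_p(x_p[j]\oplus t[j])\ \oplus\ e_p(t[j]\oplus t'[j]).\tag{3}$$
If $a_p=0$, then $g_p=0$ and the statuses are final. If $a_p=1$, then $g_p$ is the XOR of $x_p[j]$ with the reference block. In that case either the scanned prefix equals that of the reference, or the pair is $(>,<)$. So $g_p\ne0$ only if $x_p$ is inner or $j\in\{\mathrm{dev}_t(x_p),\mathrm{dev}_{t'}(x_p)\}$.

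Lemma 3(b) now applies with $\mu=7N/D+2G\le9G$ for the analogue of (G1), and with $\mu=7N/D$ for the analogue of (G2). There are at most $(n+2)^2$ pairs of pivots. The total failure probability is at most $4e^{-2\lambda}+(n+2)^2n\,2^{-100\lambda}\le\delta$.

For each listed position, we recover $x_p[j]$ and compare it with both pivot blocks. An unlisted position with $a_p=1$ holds its reference block, so the single comparison of $t[j]$ with $t'[j]$ determines its update. At the end we reconstruct the inner inputs from the stored blocks and the stored bits $e_p$, and pad with $t'$. All this fits within the bounds of Lemma 2.

**Computing the sketch.** Evaluating the second term of (3) directly would cost another AND gate per input bit, so we compute only its image under $H$. Let $\Delta$ be the $R\times L$ matrix with rows $t[j]\oplus t'[j]$. Let $E$ be the $N\times R$ matrix with $e_p$ in entry $(p,\tau-\ell(p))$, when that entry exists, and zeros elsewhere. The required image is $(HE)\Delta$.

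By Lemma 1(a), $HE$ takes $O(NR)=O(NL)$ XOR gates. Cut $HE$ and $\Delta$ into $R\times R$ blocks. Strassen's algorithm [23] multiplies two blocks in size $O(R^{\log7})$ and depth $O(\log R)$. The product therefore has size
$$\tilde O(sLR^{\log7-2})=\tilde O(sLR^{5/6}).$$
Summing over the $2R-1$ steps and all groups gives $\tilde O(bn/R^{1/6})$.

**Output.** Let $u$ be the number of inputs that are at most $t$. Carry-save addition [15] computes $u$ from the statuses in size $O(n)$ and depth $O(\log n)$.

Let $w_1\le\dots\le w_Q$ be the filter outputs, and set $w_i=t$ for $i\le0$ and $w_i=t'$ for $i>Q$. Since $t\le x_{(r+i)}\le t'$, we have $x_{(r+i)}=w_{r+i-u}$ for $1\le i\le k$.

Append $Q+k$ words to the filter outputs. Of these, $u'=\min\{\max\{u-r+Q,0\},Q+k\}$ equal $t$ and the rest equal $t'$. Sort the resulting list and output entries $Q+1,\dots,Q+k$. Entry $Q+i$ is $w_{Q+i-u'}$. This equals $w_{r+i-u}$, because the two indices are equal, or both at most $0$, or both greater than $Q$. This stage has size $O(n+bQ\log Q)$ and depth $O(b+\log n)$. ∎

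*Proof of Corollary 1.* Take $\delta=n^{-\log n}$, $R=\lceil(\log\log n)^{6(c+1)}\rceil$ and $C=12c+13$. Condition (1) holds for large $n$, and $\log(R\lambda)=O(\log\log n)$. In both theorems, the number of further gates is
$$O(bn/\log\log n+bk\log2k)=o(bn).$$
The first term of the depth is $(\log\log n)^{O(1)}\log b=O(b+\log n)$. ∎

## C Proofs of the Lower Bounds

### C.1 Linearizing a Circuit

Divide the input of a circuit into *data* $y\in\mathbb F_2^m$ and *control* $\sigma\in\Sigma$. A *cell* is a set
$$\{(\varphi(\sigma)+v,\ \sigma):v\in V,\ \sigma\in\Sigma\},$$
where $V\subseteq\mathbb F_2^m$ is a subspace and $\varphi:\Sigma\to\mathbb F_2^m$ is arbitrary.

**Lemma 4.** *For a circuit with $M$ AND gates, $\mathbb F_2^m\times\Sigma$ can be partitioned into cells with $\dim V\ge m-M$ such that, on each cell, every wire has the form $\Lambda(v)+\psi(\sigma)$ with $\Lambda$ linear and independent of $\sigma$.*

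*Proof.* Start with a single cell and treat the gates in topological order. Inputs and constants have the required form, and XOR gates preserve it. Consider an AND gate on a current cell. If the linear parts of both its inputs vanish on $V$, its output depends only on $\sigma$.

Otherwise one input is $\Lambda(v)+\psi(\sigma)$, with $\Lambda(z)=1$ for some $z\in V$. Split the cell according to the value $\epsilon\in\{0,1\}$ of this input. Each part is a cell, with subspace $V\cap\ker\Lambda$ and offset $\varphi(\sigma)+(\epsilon+\psi(\sigma))z$. Earlier wires keep the required form, and the gate outputs $\epsilon$ times its other input. Each AND gate thus lowers the dimension by at most one. ∎

Suppose $y$ is uniform and independent of $\sigma$. A cell contains exactly $|V|$ points for each $\sigma$. Conditioned on the cell, $\sigma$ therefore keeps its distribution, and $v$ is uniform on $V$ and independent of $\sigma$.

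### C.2 The Hard Distribution

Put $\beta=b-2$ and write $x_i=(\sigma_i,y_i)$, where $\sigma_i$ consists of the top two bits. Choose the $y_i\in\mathbb F_2^\beta$ uniformly and independently. Independently of them, let $\sigma$ be a uniform arrangement of $r$ prefixes $00$, $k$ prefixes $01$ and $n-r-k$ prefixes $10$.

The correct answer consists of the inputs with prefix $01$. Their positions form a uniform $k$-subset $S$ of $[n]$. By averaging, it suffices to treat deterministic circuits on this distribution. Write $P_i$ for the projection $y\mapsto y_i$.

*Proof of Theorem 3.* Fix a cell of Lemma 4. The XOR of the low $\beta$-bit parts of the $k$ outputs has the form $Av+\psi(\sigma)$, for a linear map $A:V\to\mathbb F_2^\beta$. When the circuit is correct, this XOR equals $\sum_{i\in S}y_i$.

Let $\rho_S\le\beta$ be the rank of $A+\sum_{i\in S}P_i$ on $V$. Given $\sigma$, correctness forces this map to take one prescribed value. The conditional error probability is therefore at least
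$$1-2^{-\rho_S}\ge\frac{\rho_S}{\rho_S+1}\ge\frac{\rho_S}{b}.$$

Let $T$ be any set of $k-1$ positions. A vector $v\in V$ is determined by $Av$, the values $P_iv$ for $i\in T$, and the values $(A+\sum_{i\in T\cup\{j\}}P_i)v$ for $j\notin T$. Hence
$$n\beta-M\le\dim V\le k\beta+\sum_{j\notin T}\rho_{T\cup\{j\}}.$$
Averaging over $T$ gives
$$(n-k)\beta-M\le n\,\mathbb E_S[\rho_S]\le nb\,\Pr[\text{error}\mid\text{cell}].$$
Averaging over the cells completes the proof. ∎

*Proof of Theorem 4.* **Lower bounds.** Use the hard distribution with $r=0$, and fix a cell. Let $W\subseteq V$ be the common kernel of the linear parts of the $kb$ output wires, and let $\rho_i$ be the rank of $P_i$ on $W$. Then
$$\sum_i\rho_i\ge\dim W\ge n\beta-M-kb.$$
Put $h=\log(kb)$ and $X=\{i:\rho_i<h\}$. Since $\sum_i\rho_i\le(n-|X|)\beta+nh$, we obtain
$$\frac{|X|}{n}\le\theta:=\frac{M+kb+nh}{n\beta}=\frac{M}{n\beta}+o(1).$$

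Condition on $\sigma$ and on the coset $v+W$. This fixes the outputs. For $i\notin X$, the word $y_i$ remains uniform on a set of at least $kb$ values. So $x_i$ appears among the $k$ outputs with probability at most $1/b$.

The set $X$ depends only on the cell, and $S$ is uniform given the cell. The expected recall is therefore at most $\theta+1/b$. The probability of an exact answer is at most $\Pr[S\subseteq X]+1/b\le\theta^k+1/b$.

In case (a) it follows that $\theta\ge1-\delta-1/b$. In case (b), for large $b$,
$$\theta\ge(1-\delta-1/b)^{1/k}\ge(1-\delta)^{1/k}\left(1-\frac1{b(1-\delta)}\right).$$
Since $b\to\infty$, both lower bounds follow.

**Upper bounds.** Apply Corollary 1 to the first $n'=\Theta(n)$ positions of the shuffled list. Given the set of inputs in these positions, their order is uniform. The circuit thus uses $(1+o(1))bn'$ AND gates and fails with probability at most $1/n$ for large $n$. When it succeeds, it outputs every input of rank at most $k$ that lies in these positions.

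For (a), take $n'=\lceil(1-\delta)n\rceil+1$. The expected recall is at least $n'/n-1/n\ge1-\delta$.

For (b), take
$$n'=\min\{n,\ \lceil(1-\delta+1/n)^{1/k}n\rceil+k\}=((1-\delta)^{1/k}+o(1))\,n.$$
If $n'=n$, there is nothing more to prove. Otherwise the first $n'$ positions contain all $k$ lowest ranks with probability at least $((n'-k)/n)^k\ge1-\delta+1/n$. The answer is then exact with probability at least $1-\delta$. ∎
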